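\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ttl}[1]{\mbox{}\textup{\textsl{(#1):}}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\begin{frontmatter}

\title{Concave programs whose primal-dual dynamics\\ chatters along every nonconstant solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cherukuri, Mallada, and Cort\'es showed that the hybrid automaton of the primal-dual dynamics can violate a hypothesis of the hybrid invariance principle, and proved convergence for Caratheodory solutions instead. We show that, for executions of the automaton, convergence itself can fail from every non-optimal initial condition. For $1\le m<n$, we construct a $C^2$ objective on $\R^n$, with Hessian arbitrarily close to $-2I$, such that under the constraints $x_1,\dots,x_m\le0$ all nonconstant solutions merge in finite time into one orbit. Along this orbit the projections repeatedly follow a switching pattern prescribed on a unit time interval. In particular, every nonconstant solution can be made to switch infinitely often in finite time. For one constraint and a strongly concave objective, this is impossible if the Hessian is H\"older continuous. A second construction, with three variables, two linear constraints, and a strictly concave $C^\infty$ objective, makes every solution that starts off a hyperplane switch infinitely often in finite time.
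\end{abstract}

\end{frontmatter}

\section{Introduction}

The primal-dual dynamics~\cite{AHU} looks for a saddle point of the Lagrangian of a concave program by gradient ascent in the primal variable and projected gradient descent in the multipliers. Each projection is either active or not, so it is natural to read the dynamics as a switched system. Feijer and Paganini~\cite{FP} took this view and appealed to the invariance principle for hybrid automata of~\cite{LJSZS}. Cherukuri, Mallada, and Cort\'es~\cite{CMC} gave an example in which a multiplier grazes zero, so that the automaton lacks the continuity that this principle requires. They then proved convergence for Caratheodory solutions. Later treatments~\cite{Goebel,HL,HOBD} also proceed without a hybrid model.

The example in~\cite{CMC} defeats one proof, and the defect is exhibited along a single orbit. One could still hope to save the hybrid model with a better invariance principle, by discarding a negligible set of initial conditions, or by restarting executions at their Zeno limits. Our aim is to show that none of this is possible under the hypotheses of~\cite{CMC}. We say that a solution \emph{chatters} if it switches infinitely often in a bounded time interval.

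Our main contribution is Theorem~\ref{th:main}. For $1\le m<n$, it perturbs the problem of maximizing $-\norm{x}^2$ subject to $x_1,\dots,x_m\le0$ by a $C^2$ function with arbitrarily small Hessian. All nonconstant solutions of the perturbed problem merge in finite time into one orbit, whose switching is prescribed on infinitely many unit time intervals. For a suitable prescription, every nonconstant solution chatters and no execution from a non-optimal state converges to the optimizer. We then examine the limits of this construction. It needs a failure of strict complementarity and, for one constraint and a strongly concave objective, $C^2$ cannot be replaced by $C^{2,\alpha}$ for any $\alpha>0$ (Proposition~\ref{pr:limits}). Smoothness nevertheless does not save the hybrid model. Theorem~\ref{th:smooth} gives programs with three variables and two linear constraints in which every solution that starts off a hyperplane chatters. The objective is either $C^\infty$ and strictly concave, or $C^r$ and strongly concave for any given finite~$r$.

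Zeno executions of general automata are studied in~\cite{ZJLS}, and they are excluded for classes of piecewise linear systems in~\cite{SP,CPS}. The work~\cite{HSW} builds solutions of projected systems with analytic data mode by mode, and~\cite{DILY} studies active set identification by discrete-time primal-dual methods without strict complementarity. Flat oscillating data are a classical way to make events accumulate along \emph{one} trajectory, see the examples in unilateral mechanics in~\cite{Ballard}, and we use this idea. The difficulty here is that accumulation requires an exact tangency, which all solutions must be made to meet. We overcome it with a planar quadratic program that sends a whole sector of initial conditions onto one ray in finite time. We know of no earlier example of primal-dual dynamics that chatters even from a set of initial conditions of positive measure.

Section~\ref{sec:prelims} collects notation and basic facts, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} contains the main construction. Section~\ref{sec:regularity} examines the role of regularity, and Section~\ref{sec:conclusions} concludes.

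\section{Preliminaries}\label{sec:prelims}

Here we fix notation and recall the two descriptions of the dynamics.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $e_1,\dots,e_n$ for the standard basis, and $B_r$ for the open ball of radius $r$ centered at the origin. Smooth means $C^\infty$. For $a\in\R$ and $b\ge0$, the number $[a]_b^+$ equals $a$ if $b>0$ and $\max\{a,0\}$ if $b=0$. On vectors this operation acts componentwise. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\subsection{Primal-dual dynamics}

Consider the problem of maximizing $f(x)$ subject to $g(x)\le0$, where $f:\R^n\to\R$ and $g:\R^n\to\R^m$. We call it \emph{admissible} if $f$ is strictly concave, $g$ is convex, both have locally Lipschitz gradients, Slater's condition holds, and an optimizer exists. Its primal-dual dynamics is
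\begin{equation}\label{eq:pd}
  \dot x=\nabla f(x)-\sum_{i=1}^m\lambda_i\nabla g_i(x),\qquad
  \dot\lambda=[g(x)]_\lambda^+ ,
\end{equation}
with state $z=(x,\lambda)\in\R^n\times\R^m_{\ge0}$. Solutions are meant in the Caratheodory sense: they are absolutely continuous and satisfy~\eqref{eq:pd} almost everywhere.

\begin{proposition}\ttl{Well-posedness and convergence~\cite[Lemmas 4.1 and 4.3, Theorem 4.5]{CMC}}\label{pr:cmc}
For an admissible program, \eqref{eq:pd} has a unique solution on $[0,\infty)$ from each state, and this solution depends continuously on that state. Its distance to each primal-dual optimizer is nonincreasing, and it converges to a primal-dual optimizer.
\end{proposition}

If the primal-dual optimizer is unique, Dini's theorem shows that the convergence is uniform on compact sets of initial states. We also need three standard facts. By a solution with \emph{input} $u$ we mean a solution of~\eqref{eq:pd} with a locally integrable term $u(t)$ added to $\dot x$.

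\begin{lemma}\ttl{Estimates for linear constraints}\label{le:basic}
Consider an admissible program with $g(x)=Ax$.
\begin{enumerate}
\item Solutions $z,z'$ with inputs $u,u'$ satisfy
\[
\norm{z(t)-z'(t)}\le\norm{z(0)-z'(0)}+\int_0^t\norm{u-u'}.
\]
\item If $u=0$, $\nabla f(0)=0$, and $\nabla f$ is $L$-Lipschitz, then $\norm{z(t)}$ is nonincreasing and at least $e^{-Lt}\norm{z(0)}$.
\item For any input, if $g_i(x(t))\le-\sigma<0$ on $[t_1,t_2]$ and $\lambda_i(t_1)\le\sigma(t_2-t_1)$, then $\lambda_i(t_2)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $[Ax]^+_\lambda-Ax$ is nonnegative and orthogonal to $\lambda$. With the concavity of $f$, this gives $(z-z')^\top(\dot z-\dot z')\le(x-x')^\top(u-u')$, and hence~(i). For $u=0$ it also gives $z^\top\dot z=x^\top\nabla f(x)$, and hence~(ii). In~(iii), $\lambda_i$ decreases at rate at least $\sigma$ until it vanishes, and then stays at zero. \qed
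\end{proof}

\subsection{The hybrid automaton}\label{subsec:hybrid}

The $i$-th projection is \emph{active} at $(x,\lambda)$ if $\lambda_i=0$ and $g_i(x)<0$. Along a solution, the \emph{switching instants} of constraint $i$ are the boundary points in $(0,\infty)$ of the set of times at which its projection is active.

The automaton of~\cite{FP,CMC} has one mode for each set of active projections, and its transitions preserve the state $z$. An \emph{execution}~\cite{LJSZS} follows one mode on each of a finite or infinite sequence of consecutive time intervals. Its \emph{duration} is their total length. We use only two properties of executions. First, $z$ follows the solution of~\eqref{eq:pd}. Second, the interior of one interval cannot contain both a time with $\lambda_i>0$ and a time at which the $i$-th projection is active. Neither property depends on the mode assigned to states with $\lambda_i=g_i(x)=0$.

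\section{Problem statement}\label{sec:problem}

We ask which switching behavior can be forced on all solutions at once. A \emph{pattern} is a pair $(P,N)$ of disjoint open subsets of $(0,1)$. Along a solution, constraint $i$ \emph{displays} $(P,N)$ at time $t_0$ if, for all $t\in[0,1]$,
\begin{align*}
  \lambda_i(t_0+t)>0&\iff t\in P,\\
  \text{projection $i$ is active at time $t_0+t$}&\iff t\in N .
\end{align*}
Our main example is the \emph{oscillating pattern}
\begin{equation}\label{eq:osc}
  P=\{t\in(0,1):\sin(1/t)>0\},\qquad N=\{t\in(0,1):\sin(1/t)<0\}.
\end{equation}

Fix $1\le m<n$. A \emph{perturbation} is a $C^1$ function $h:\R^n\to\R$ whose gradient is $1$-Lipschitz and vanishes at the origin. We study the programs
\begin{equation}\label{eq:program}
  \text{maximize}\quad-\norm{x}^2+h(x)\qquad\text{subject to}\quad x_1,\dots,x_m\le0 .
\end{equation}
They are admissible, and $z=0$ is their only primal-dual optimizer. The dynamics reads
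\begin{equation}\label{eq:dyn}
  \dot x=-2x+\nabla h(x)-\sum_{i=1}^m\lambda_ie_i,\qquad\dot\lambda_i=[x_i]^+_{\lambda_i}.
\end{equation}
By Proposition~\ref{pr:cmc} and Lemma~\ref{le:basic}(ii), the norm of every nonconstant solution decreases to zero and never reaches it.

\begin{example}\ttl{The unperturbed program}
{\rm For $h=0$, the pairs $(x_i,\lambda_i)$ are decoupled and the set $\{\lambda_i=0,\ x_i<0\}$ is forward invariant. Each constraint thus has at most one switching instant. A solution that starts at a feasible point with $\lambda=0$ moves radially, $x(t)=e^{-2t}x(0)$.}\hfill$\bullet$
\end{example}

The next observation explains why one expects chattering to be rare.

\begin{lemma}\ttl{Chattering requires tangency}\label{le:tangent}
For an admissible program, suppose that the switching instants of constraint $i$ accumulate at a finite time $T$. Then $\lambda_i$, $g_i(x)$, and $\nabla g_i(x)^\top\dot x$ all vanish at $T$.
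\end{lemma}
\begin{proof}
Continuity gives $\lambda_i(T)=0$. An open interval on which $g_i(x(t))>0$ contains no switching instant. One on which $g_i(x(t))<0$ contains at most one, because $\lambda_i$ is nonincreasing there. Hence the zeros of the $C^1$ function $g_i(x(t))$ accumulate at $T$. \qed
\end{proof}

For smooth data, Sard's theorem shows that the gradient lines of $f$ tangent to a constraint boundary cover a null set. This suggests squeezing the solutions into a set of lower dimension before making them chatter.

\section{Prescribing the switching of all solutions}\label{sec:main}

We build $h$ from pieces that act on disjoint spherical shells, which a solution visits in turn as its norm decreases. The first piece brings all solutions into a narrow cone. The next ones remove the transversal dimensions of this cone, one at a time. The last one shapes the single orbit that is left. We begin with the mechanism that removes a dimension.

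\begin{lemma}\ttl{A quadratic program that focuses a sector onto a ray}\label{le:lens}
For every $\delta\in(0,\frac12]$ there exist $2-\delta<q_1<q_0<2+\delta$ and $T_*>0$ with the following property. For the planar program
\[
  f(y)=-\tfrac12(q_0y_0^2+q_1y_1^2),\qquad g(y)=(y_1-y_0)/\sqrt2,
\]
consider any solution with $\lambda(0)=0$ and $0<y_1(0)<y_0(0)$. Then $y_1(t)\ge0$, the function $e^{q_0t}y_0(t)$ is nondecreasing, and
\[
  y_1(t)=\lambda(t)=0\qquad\text{for all }t\ge T_*+\frac{\log(y_0(0)/y_1(0))}{q_0-q_1}.
\]
\end{lemma}
\begin{proof}
Let $d=q_0-q_1$. The primal equations are
\[
  \dot y_0=-q_0y_0+\lambda/\sqrt2,\qquad\dot y_1=-q_1y_1-\lambda/\sqrt2 ,
\]
so $e^{q_0t}y_0$ is nondecreasing. The projection is active until time $d^{-1}\log(y_0(0)/y_1(0))$, when $y_0=y_1$. We restart time at this instant and follow the linear system without projection, for which
\begin{equation}\label{eq:lam}
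  \ddot\lambda+q_0\dot\lambda+\lambda=d\,y_1/\sqrt2,\qquad\lambda(0)=\dot\lambda(0)=0 .
\end{equation}
Put $\ell=e^{q_1t}\lambda$ and $v=e^{q_1t}d\,y_1/\sqrt2$. By homogeneity we may assume $v(0)=1$. With $\beta=2q_1-q_0>0$ and $\kappa=1-q_1d$, we have
\begin{equation}\label{eq:shoot}
  \ddot\ell-\beta\dot\ell+\kappa\ell=v,\qquad\dot v=-\tfrac d2\,\ell,\qquad\ell(0)=\dot\ell(0)=0,\quad v(0)=1 .
\end{equation}
Since $\ddot\ell(0)=1$, the curve $(\ell,v)$ enters the open positive quadrant. It suffices to find parameters for which it first leaves through the corner $(0,0)$, at some time $T_*$. Indeed, the linear solution then solves~\eqref{eq:pd} up to $T_*$. At that time $y_1=\lambda=0<y_0$, and this condition persists.

We use a shooting argument. The function $E=\frac12\dot\ell^2+\frac\kappa2\ell^2-v\ell$ satisfies $E(0)=0$ and $\dot E=\beta\dot\ell^2+\frac d2\ell^2$, so it is positive and nondecreasing for $t>0$. Suppose that the curve never leaves the quadrant. Then $\int_0^\infty\ell\le2/d$, so $\inf_{t\ge1}\ell=0$. Minimizing $\ell(t)+\eta t$ over $t\ge1$ and letting $\eta\downarrow0$ gives times along which $\ell\to0$ and $\dot\ell\to0$. Since $0<v\le1$, this contradicts $E\ge E(1)>0$. The exit time is therefore finite.

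An exit through the side $\{\ell=0<v\}$ is transversal, because $\dot\ell^2=2E>0$ there. An exit through the side $\{v=0<\ell\}$ is transversal, because $\dot v<0$ there. Each of these two outcomes thus occurs on an open subset of the connected parameter set $\{2-\delta<q_1<q_0<2+\delta\}$. It remains to see that both occur.

For $q_0=2$, the impulse response $te^{-t}$ of~\eqref{eq:lam} is positive. Hence $\lambda>0$ at the exit time, and the curve leaves through the second side. Now fix $q_0\in(2-\delta,2)$. For $d=0$, system~\eqref{eq:shoot} gives $v\equiv1$ and $\ddot\ell-q_0\dot\ell+\ell=1$. Then $\ell$ oscillates about $1$ with exponentially growing amplitude, so $\ell(t')<0$ for some $t'$. For small $d>0$ we still have $\ell(t')<0$ and $v>0$ on $[0,t']$, and the curve leaves through the first side. \qed
\end{proof}

For $\eps\in(0,1]$, let $\HH_\eps$ be the set of smooth functions $h$ that vanish near the origin, are constant outside some ball, and satisfy $\norm{\nabla^2h}\le\eps$. These are perturbations. We use three operations on them.
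\begin{itemize}
\item \emph{Scaling.} Replacing $h(x)$ by $R^2h(x/R)$ preserves $\HH_\eps$ and turns each solution $z(t)$ of~\eqref{eq:dyn} into $Rz(t)$.
\item \emph{Addition.} The sum of two elements of $\HH_\eps$ whose gradients have disjoint supports belongs to $\HH_\eps$.
\item \emph{Cutoff.} For $0<r<R$, let $\chi_{r,R}(x)=\chi(\norm x/R)(1-\chi(2\norm x/r))$. This function equals $1$ for $r\le\norm x\le R$ and vanishes unless $r/2<\norm x<2R$. If $p$ is smooth off the origin and positively homogeneous of degree two, the product rule gives $\norm{\nabla^2(\chi_{r,R}\,p)}\le C\sup\norm{\nabla^2p}$, with $C$ independent of $r$, $R$, and $p$.
\end{itemize}

The next result shapes a single orbit.

\begin{lemma}\ttl{Realization of slowly varying curves}\label{le:curve}
For every $\eps\in(0,1]$ there exists $\delta>0$ with the following property. Let $\xi,\mu:\R\to\R^n$ be smooth, with $\norm{\xi(t)}=1$. Assume that $\dot\xi$ and $\mu$ have compact support and $C^2$ norm at most $\delta$. Then, for some $h\in\HH_\eps$, the curve $x(t)=e^{-2t}\xi(t)$ satisfies
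\[
  \dot x=-2x+\nabla h(x)-e^{-2t}\mu(t).
\]
\end{lemma}
\begin{proof}
Let $\nu=\dot\xi+\mu$ and $\kappa(t)=-\int_t^\infty e^{4(t-s)}(2\nu(s)-\dot\nu(s))^\top\xi(s)\,ds$. Define $h(0)=0$ and
\[
  h(x)=\norm x\,\nu(t)^\top x+\norm x^2\kappa(t),\qquad\text{where }t=-\tfrac12\log\norm x .
\]
Differentiation gives
\[
  \nabla h(x)=\norm x\,\nu+\tfrac12\Big((2\nu-\dot\nu)^\top\frac{x}{\norm x}+4\kappa-\dot\kappa\Big)x .
\]
On the curve, the term in parentheses vanishes by the choice of $\kappa$. Thus $\nabla h(x(t))=e^{-2t}\nu(t)$, which is the required equation. For large $t$, both $\nu$ and $\kappa$ vanish, so $h=0$ near the origin. For very negative $t$, we have $\nu=0$ and $\kappa$ is a constant multiple of $e^{4t}=\norm x^{-2}$, so $h$ is constant. Finally, $\nu$ and $\kappa$ have $C^2$ norm $O(\delta)$, regardless of the length of the supports. Since the $j$-th derivatives of $\log\norm x$ are $O(\norm x^{-j})$, we get $\norm{\nabla^2h}=O(\delta)$. \qed
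\end{proof}

To use Lemma~\ref{le:lens} in $\R^n$, let $w=-(e_2+\dots+e_n)/\sqrt{n-1}$ and complete
\[
  b_0=(w-e_1)/\sqrt2,\qquad b_1=(w+e_1)/\sqrt2
\]
to an orthonormal basis $b_0,\dots,b_{n-1}$. In the coordinates $y_j=b_j^\top x$,
\begin{equation}\label{eq:coords}
  x_1=\frac{y_1-y_0}{\sqrt2},\qquad
  x_i\le-\frac{y_0+y_1}{\sqrt{2(n-1)}}+\sum_{j\ge2}|y_j|\quad(i\ge2).
\end{equation}
Put $\theta=n^{-2}$. By~\eqref{eq:coords}, we have $x_2,\dots,x_n<0$ whenever $y_0>0$, $y_1\ge0$, and $|y_j|\le\theta y_0$ for all $j\ge2$. For $0\le k\le n-1$, define
\[
  \KK_k=\{x:\ y_0>0,\quad 0<y_j<\theta y_0\text{ for }1\le j\le k,\quad y_j=0\text{ for }j>k\}.
\]
All these cones consist of strictly feasible points. The cone $\KK_{n-1}$ is open, and $\KK_0$ is a ray.

We say that $h\in\HH_\eps$ \emph{carries} a compact set $Z\subset\R^n$ into $Y\subset\R^n$ if there exist a time $T$ and a ball $B_r$ on which $h$ vanishes such that every solution of~\eqref{eq:dyn} starting in $Z\times\{0\}$ has $x(t)\ne0$ on $[0,T]$ and $z(T)\in(Y\cap B_r)\times\{0\}$.

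\begin{lemma}\ttl{Collapse of an open cone onto a ray}\label{le:collapse}
Let $\eps\in(0,1]$, $\rho>0$, and let $Z\subset\KK_{n-1}$ be compact. Then some $h\in\HH_\eps$ that is constant outside $B_\rho$ carries $Z$ into $\KK_0$.
\end{lemma}
\begin{proof}
We first note that carrying can be composed. Suppose that $h$ carries $Z$ into $Y$. The endpoints $x(T)$ form a compact set $Z'\subset Y$, and $\norm{x(t)}$ has a uniform positive lower bound on $[0,T]$. Suppose that $h'\in\HH_\eps$ is constant outside a sufficiently small ball and carries $Z'$ into $Y'$. Then $h+h'\in\HH_\eps$ carries $Z$ into $Y'$. Indeed, $h'$ has no effect before time $T$, and $h$ has none afterwards because $\norm z$ is nonincreasing.

Let $\KK_k'$ be defined like $\KK_k$, but with $y_1=0$ in place of $0<y_1<\theta y_0$. Note that $\KK_1'=\KK_0$. It is enough to carry compact subsets of $\KK_k$ into $\KK_k'$ for $k\ge1$, and compact subsets of $\KK_k'$ into $\KK_{k-1}$ for $k\ge2$, by functions that are constant outside an arbitrarily small ball $B_\rho$. In both steps we call the compact set $Z$ and assume $\rho<\min_Z\norm x$.

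\emph{From $\KK_k$ to $\KK_k'$.} Take $q_0,q_1$ from Lemma~\ref{le:lens} and set
\[
  p(x)=\norm x^2-\tfrac12\Big(q_1y_1^2+q_0\sum_{j\ne1}y_j^2\Big),\qquad h=\chi_{r,R}\,p,\qquad R=\rho/2 .
\]
For small $\delta$, we have $h\in\HH_\eps$ for every $r\in(0,R)$. The cutoff is radial. Hence, while $\lambda=0$, there is a scalar function $a(t)$ such that
\begin{equation}\label{eq:ratios}
  \dot y_j=-a\,y_j\quad(j\ne1),\qquad\dot y_1=\big(-a+(q_0-q_1)\chi_{r,R}(x)\big)y_1 .
\end{equation}
Moreover $\frac d{dt}\norm x\le-\norm x$, so the shell $R\le\norm x\le2R$ is crossed in time at most $\log2$. During the crossing, $y_1/y_0$ does not decrease and at most doubles, and the other ratios $y_j/y_0$ are constant. Since $2\theta<1$, the solution stays strictly feasible and keeps $\lambda=0$.

Inside $B_R$, ignore the inner cutoff for a moment. Let $(y_0,y_1,\lambda_1)$ follow the planar dynamics of Lemma~\ref{le:lens}, and let $\dot y_j=-q_0y_j$ for $j\ge2$. Then $y_1\ge0$, and the ratios $y_j/y_0$ with $j\ge2$ keep their signs and do not increase. By~\eqref{eq:coords}, this curve with $\lambda_2=\dots=\lambda_m=0$ is the solution. The initial ratio $y_1/y_0$ is bounded below on $Z$, so all solutions from $Z\times\{0\}$ lie in $\KK_k'\times\{0\}$ at a common time. Up to that time $y_0>0$, and by compactness we can choose $r$ smaller than all values of $\norm x$. Afterwards $y_1=0$, so by~\eqref{eq:ratios} the solutions move radially through the inner cutoff and into $B_{r/2}$.

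\emph{From $\KK_k'$ to $\KK_{k-1}$.} Let $x_\Pi$ be the projection of $x$ on the plane $\Pi$ spanned by $b_k$ and $b_1$. Apply Lemma~\ref{le:curve} in $\Pi$, with $\mu=0$ and with $\xi$ moving slowly from $b_k$ to $b_1$ along a quarter circle. This gives $h_0\in\HH_{\eps/2}$ on $\Pi$. Choose $R_0$ so large that $h_0$ equals a constant $C_0$ for $\norm{x_\Pi}\ge R_0$, and that $\xi(t)=b_k$ for $e^{-2t}\ge R_0$. Choose $\sigma>0$ with $y_k\ge\sigma\norm x$ on $Z$, and put
\[
  h(x)=C_0+\chi(\norm x/R)\,\big(h_0(x_\Pi)-C_0\big).
\]
For large $R>R_0/\sigma$ we have $h\in\HH_\eps$, since $h_0$ and $\nabla h_0$ are bounded. Also $\nabla h(x)=\nabla h_0(x_\Pi)$ wherever $\norm{x_\Pi}\ge\sigma\norm x$.

Start at a point of $\KK_k'$ with $y_k\ge\sigma\norm x$ and $\norm x\ge2R$. Let $x_\Pi$ follow the appropriate time shift of $e^{-2t}\xi(t)$, and let the other coordinates decay like $e^{-2t}$. The ratios $\norm{x_\Pi}/\norm x$ and $\norm{x_\Pi}/y_0$ are then constant. The curve is therefore strictly feasible and, with $\lambda=0$, solves~\eqref{eq:dyn}. It enters $\KK_{k-1}$ and then moves radially to the origin, with times that are uniform on compact sets of initial points. Scaling $h$ so that $2R$ becomes $\rho$ completes this step. \qed
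\end{proof}

Next we bring all solutions into $\KK_{n-1}$. While the multipliers are large, $x$ may pass close to the origin. The statement must therefore tolerate whatever is later placed there.

\begin{lemma}\ttl{All solutions enter a narrow cone}\label{le:funnel}
For every $\eps\in(0,1]$ there exist $r\in(0,1)$, a function $h\in\HH_\eps$ that vanishes on $B_{r/2}$ and outside $B_2$, and a compact set $Z\subset\KK_{n-1}\cap\{\norm x=r/4\}$ with the following property. For any perturbation $\tilde h$ with $\nabla\tilde h=\nabla h$ on $\{r/4\le\norm x\le1\}$, every solution with $\norm{z(0)}\ge1$ passes through $Z\times\{0\}$.
\end{lemma}
\begin{proof}
Every such solution crosses the unit sphere, so we assume $\norm{z(0)}=1$. Fix a unit vector $c\in\KK_{n-1}$. Let $\OO\subset\KK_{n-1}$ consist of the nonzero vectors whose angle with $c$ is at most a small positive constant. Set
\[
  p(x)=\delta\big(\norm x^2+\norm x\,c^\top x\big),\qquad h=\chi_{r,1}\,p .
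\]
Choose $\delta\in(0,\frac12)$ so small that $p$ is a perturbation and $h\in\HH_\eps$ for all $r$.

We first study the dynamics for the perturbation $p$. It reads
\[
  \dot x=-q(t)x+\delta\norm x\,c-\sum_{i=1}^m\lambda_ie_i,\qquad 2-3\delta\le q(t)\le2-\delta .
\]
For $i\le m$ we have $c_i<0$, and so $\dot x_i\le-qx_i-\lambda_i$. The set $\{x_i\le0,\ \lambda_i=0\}$ is thus forward invariant. On an interval where $\lambda_i>0$, the ratio $\varrho=x_i/\lambda_i$ satisfies
\[
  \dot\varrho\le-\varrho^2-q\varrho-1\le-\tfrac\delta2(1+\varrho^2).
\]
Hence $\arctan\varrho$ decreases at rate at least $\delta/2$, and the interval has length at most $2\pi/\delta$. When $\lambda_i$ returns to zero, we have $x_i\le0$. It follows that $x$ is feasible and $\lambda=0$ for all $t\ge2\pi/\delta$. From then on $x\neq0$, and $\xi=x/\norm x$ obeys
\begin{equation}\label{eq:angle}
  \dot\xi=\delta\big(c-(c^\top\xi)\xi\big).
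\end{equation}
The feasible unit vectors form a compact set that does not contain $-c$, so $\xi\to c$ uniformly. There is therefore a time $T\ge1$ such that, on $[T-1,T]$, all solutions from the unit sphere stay in a compact subset of $\operatorname{int}(\OO)\times\{0\}$.

A solution for $\tilde h$ is a solution for $p$ with input $\nabla\tilde h(x)-\nabla p(x)$. Along it $\norm x\le1$. The input vanishes when $\norm x\ge r$ and has norm at most $2r$ otherwise. By Lemma~\ref{le:basic}(i), it changes the solution by at most $2rT$ on $[0,T]$. For small $r$, this and Lemma~\ref{le:basic}(iii) give $x(T)\in\OO$, $\norm{x(T)}>r$, and $\lambda(T)=0$. From then until $\norm x=r/4$, equation~\eqref{eq:angle} holds with $\delta\chi_{r,1}(x)$ in place of $\delta$. The angle with $c$ does not increase, so $x$ stays in $\OO$ and $\lambda$ stays at zero. We take $Z=\OO\cap\{\norm x=r/4\}$. \qed
\end{proof}

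\begin{proposition}\ttl{One stage of the construction}\label{pr:stage}
Let $\eps\in(0,1]$ and let $(P_i,N_i)$, $1\le i\le m$, be patterns. There exist $\rho>0$, a state $\bar z$ with $\rho<\norm{\bar z}<1$, and $h\in\HH_\eps$ that vanishes on $B_\rho$ and is constant outside $B_2$, with the following property. For any perturbation $\tilde h$ with $\nabla\tilde h=\nabla h$ on $\{\rho\le\norm x\le1\}$, every solution with $\norm{z(0)}\ge1$ passes through $\bar z$, and at that time each constraint $i$ displays $(P_i,N_i)$.
\end{proposition}
\begin{proof}
Choose smooth functions $\phi_i,\psi_i:\R\to[0,\infty)$ that are positive exactly on $P_i$ and on $N_i$, respectively. For small $\eta>0$ and $t\ge0$, set
\begin{equation}\label{eq:pattern}
  \lambda_i=\eta\,\phi_i,\qquad x_i=\eta\,(\dot\phi_i-\psi_i),\qquad 1\le i\le m .
\end{equation}
On $P_i$ we have $\dot\lambda_i=x_i$. Off $P_i$ we have $\lambda_i=\dot\lambda_i=0$ and $x_i=-\eta\psi_i\le0$. Thus~\eqref{eq:pattern} satisfies the multiplier equations and displays the patterns at time~$0$.

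For $t\ge0$, complete $x(t)$ by setting $x_j=0$ for $m<j<n$ and choosing $x_n<0$ so that $\norm{x(t)}=e^{-2t}$. This uses $m<n$. For $t\le0$, let $\lambda=0$ and $x(t)=e^{-2t}\xi(t)$, where $\xi$ moves smoothly and slowly from $b_0$ to $-e_n$ along the shorter great circle arc, during a compact subinterval of $(-\infty,0)$. This arc is feasible. Lemma~\ref{le:curve}, with $\xi=e^{2t}x$ and $\mu=e^{2t}\sum_i\lambda_ie_i$, provides $h_3\in\HH_\eps$ for which the whole curve solves~\eqref{eq:dyn}. Every solution that starts far enough out on $\KK_0\times\{0\}$ is a time shift of it.

Now take $h_1$, $r$, and $Z$ from Lemma~\ref{le:funnel}. By Lemma~\ref{le:collapse}, some $h_2\in\HH_\eps$ that is constant outside $B_{r/8}$ carries $Z$ into $\KK_0$. For sufficiently small $R>0$, let
\[
  h(x)=h_1(x)+h_2(x)+R^2h_3(x/R),\qquad\bar z=(-Re_n,0).
\]
The three gradients have disjoint supports. By the composition argument in Lemma~\ref{le:collapse}, the solutions from $Z\times\{0\}$ pass through $\bar z$ and display the patterns. Until the patterns end, $\norm x$ has a uniform positive lower bound along these solutions. Choose $\rho$ below this bound and so small that $h$ vanishes on $B_\rho$. Lemma~\ref{le:funnel} then gives the claim. \qed
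\end{proof}

Repeating this stage at smaller and smaller scales yields our main result.

\begin{theorem}\ttl{All solutions merge and display prescribed patterns}\label{th:main}
Let $1\le m<n$, let $\eps\in(0,1]$, and let $(P_i,N_i)$, $1\le i\le m$, be patterns. There exists a perturbation $h\in C^2(\R^n)$, smooth off the origin and with $\norm{\nabla^2h}\le\eps$, such that the primal-dual dynamics of~\eqref{eq:program} has the following properties.
\begin{enumerate}
\item For any two nonconstant solutions $z,z'$, there exist $t_0,t_0'\ge0$ with $z(t_0+t)=z'(t_0'+t)$ for all $t\ge0$.
\item For every nonconstant solution, there exist times $t_k\to\infty$ at which each constraint $i$ displays $(P_i,N_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\ge1$, let $h_k,\rho_k,\bar z_k$ be given by Proposition~\ref{pr:stage} with $\eps/k$ in place of $\eps$. Set $R_1=1$, $R_{k+1}=\rho_kR_k/4$, and
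\[
  h(x)=\sum_{k\ge1}R_k^2\,h_k(x/R_k).
\]
Since $|h_k|\le2$, the series converges uniformly. The gradient of its $k$-th term is supported in the shell $\rho_kR_k\le\norm x\le2R_k$. These shells are disjoint and accumulate only at the origin, so $h$ is smooth elsewhere. On the $k$-th shell, $\norm{\nabla^2h}\le\eps/k$ and $\norm{\nabla h(x)}\le\eps\norm x/k$. Hence $h\in C^2$, with $\nabla h(0)=0$ and $\nabla^2h(0)=0$.

A nonconstant solution has $\norm{z(0)}\ge R_k$ for all large $k$. Apply Proposition~\ref{pr:stage} to the perturbation $\tilde h(x)=R_k^{-2}h(R_kx)$. It shows that the solution passes through $R_k\bar z_k$ at some time $t_k$ and displays the patterns then. These states do not depend on the solution, so uniqueness gives~(i). They tend to the origin, which is never reached, so $t_k\to\infty$. This proves~(ii). \qed
\end{proof}

\begin{corollary}\ttl{No execution from a non-optimal state converges to the optimizer}\label{co:hybrid}
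In Theorem~\ref{th:main}, let $(P_1,N_1)$ be the oscillating pattern~\eqref{eq:osc}. Then every nonconstant solution chatters. Every execution that starts at a state $z(0)\ne0$ has finite duration and stays bounded away from the optimizer. This remains true if executions are restarted, any number of times, at their limit states.
\end{corollary}
\begin{proof}
Let $t_0$ be a time at which the solution from $z(0)$ displays the pattern. Each interval $(t_0,t_0+\eta)$ contains times with $\lambda_1>0$ and times at which the first projection is active. So the solution chatters and, by Section~\ref{subsec:hybrid}, no such interval is spent in one mode. Hence no execution starting at $z(t)$, with $t\le t_0$, lasts longer than $t_0-t$. On $[0,t_0]$ we have $\norm{z(t)}\ge e^{-3t_0}\norm{z(0)}$. \qed
\end{proof}

The exact accumulation relies on exact tangencies, but any finite part of it survives small changes in the data.

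\begin{corollary}\ttl{Rapid switching is robust}
Let $f=-\norm x^2+h$ be the objective in Corollary~\ref{co:hybrid}. For every integer $J\ge1$ there exists $\eta>0$ with the following property. Replace $f$ by any strictly concave $\tilde f$ with locally Lipschitz gradient and $\sup\norm{\nabla\tilde f-\nabla f}\le\eta$. Then every solution with $\norm{z(0)}\ge1$ has at least $J$ switching instants in some interval of length $1/J$. Such $\tilde f$ can be chosen real analytic, with $\norm{\nabla^2\tilde f+2I}\le\eps$.
\end{corollary}
\begin{proof}
The function $-\tilde f$ is coercive, so the new program has an optimizer $(x_*,\lambda_*)$. The optimality conditions give $x_*^\top\nabla\tilde f(x_*)=0$, while $x^\top\nabla f(x)\le-\norm x^2$. Thus $\norm{x_*}\le\eta$ and $\norm{\lambda_*}=\norm{\nabla\tilde f(x_*)}\le4\eta$. For $\eta<1/5$, the solution therefore crosses the unit sphere, and we restart time there.

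The solutions for $f$ from the unit sphere converge uniformly to zero, so they all reach $\bar z_1$ before a common time $T$. By Lemma~\ref{le:basic}(i), the solution for $\tilde f$ stays within $\eta(T+1)$ of one of them on $[0,T+1]$. In $(0,1/J)$, choose $J$ points of $P_1$ that alternate with $J$ nondegenerate compact intervals in $N_1$, and measure time from the passage through $\bar z_1$. For small $\eta$, the new multiplier is positive at the chosen points. By Lemma~\ref{le:basic}(iii), its projection is active at the right ends of the chosen intervals. This gives $J$ switching instants. For the last claim, convolve $h$ with a narrow Gaussian. \qed
\end{proof}

\begin{remark}\ttl{Other patterns and a smooth truncation}
{\rm The mirror image of~\eqref{eq:osc} makes switching instants accumulate forward in time, as in the usual Zeno examples. If $N_1$ is the complement in $(0,1)$ of a nowhere dense compact set of positive measure, the switching instants of every nonconstant solution form a set of positive measure. Finally, Proposition~\ref{pr:stage} with $\tilde h=h$ gives a smooth, strongly concave objective for which the patterns are displayed by all solutions with $\norm{z(0)}\ge1$. By scaling, the excluded ball can be made arbitrarily small.}\hfill$\bullet$
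\end{remark}

\section{The role of regularity}\label{sec:regularity}

We first identify situations in which the conclusion of Theorem~\ref{th:main} cannot hold.

\begin{proposition}\ttl{Limits of the construction}\label{pr:limits}
Consider an admissible program with a primal-dual optimizer $(x_*,\lambda_*)$.
\begin{enumerate}
\item If for each $i$ either $(\lambda_*)_i>0$ or $g_i(x_*)<0$, then some nonconstant solution has no switching instant.
\item The same conclusion holds if $m=1$ and $f$ has a H\"older continuous Hessian near $x_*$ that is negative definite at $x_*$.
\item If the gradients $\nabla g_i(x)$ span $\R^n$ whenever $g(x)=0$, then the switching instants of all $m$ constraints cannot accumulate at one finite time. This covers the constraints $x_1,\dots,x_n\le0$ and every program with $n=m=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Start close to $(x_*,\lambda_*)$, with $x\ne x_*$ and with $\lambda_i=0$ whenever $g_i(x_*)<0$. The solution stays close by Proposition~\ref{pr:cmc}, so the set of active projections never changes.

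(ii) Translate $x_*$ to the origin. By~(i) we may assume $g(0)=\lambda_*=0$. Then $\nabla f(0)=0$, and $\nabla g(0)\ne0$ by Slater's condition. The matrix $Q=-\nabla^2f(0)$ has a unit eigenvector $v$ with $\nabla g(0)^\top v<0$. Let $q>0$ be its eigenvalue and let $\alpha$ be the H\"older exponent. The substitution $x=e^{-qt}w$ turns $\dot x=\nabla f(x)$ into $\dot w=(qI-Q)w+b(t,w)$. For large $t$, both the norm of $b(t,\cdot)$ and its Lipschitz constant on $\{\norm w\le2\}$ are $O(e^{-\alpha qt})$.

Let $\Pi$ be the spectral projection of $Q$ for the eigenvalues larger than $q$, and consider the Lyapunov--Perron equation
\begin{align*}
  w(t)=v&+\int_T^te^{(qI-Q)(t-s)}\,\Pi\,b(s,w(s))\,ds\\
  &-\int_t^\infty e^{(qI-Q)(t-s)}(I-\Pi)\,b(s,w(s))\,ds .
\end{align*}
Both kernels have norm at most one. For large $T$, the right-hand side is thus a contraction on the continuous functions on $[T,\infty)$ bounded by $2$. The first kernel decays exponentially, so the fixed point tends to $v$. Hence $g(x(t))=e^{-qt}(\nabla g(0)^\top v+o(1))<0$ for large $t$. From then on, $(x(t),0)$ solves~\eqref{eq:pd} and never switches.

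(iii) At such a time $T$, Lemma~\ref{le:tangent} gives $\lambda=0$, $g(x)=0$, and $\dot x=0$, so $\nabla f(x)=0$. Near $z(T)$ we then have $\norm{\dot z}\le C\norm{z-z(T)}$. By Gronwall's inequality the solution is constant on a neighborhood of $T$, a contradiction. For $n=m=1$, the spanning condition follows from Slater's condition. \qed
\end{proof}

Part~(ii) only provides an exceptional solution. Our second construction shows that, with two constraints, smoothness does not prevent almost all solutions from chattering. A slow variable serves as a clock. As in the familiar examples of nonunique center manifolds, transients that decay exponentially in time can then be dominated by very flat functions of that variable.

\begin{theorem}\ttl{Chattering off a hyperplane for smoother data}\label{th:smooth}
Let $(P,N)$ be a pattern and let $r\ge2$ be an integer. On $\R^3$, with coordinates $(y_0,y_1,s)$, consider the constraints $g_1=(y_1-y_0)/\sqrt2\le0$ and $g_2=-y_1\le0$. There is an admissible program with these constraints such that, along every solution with $s(0)\ne0$, the second constraint displays $(P,N)$ at arbitrarily large times. The objective can be chosen either smooth and strictly concave, or $C^r$ and strongly concave.
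\end{theorem}
\begin{proof}
Let $Q=\operatorname{diag}(q_0,q_1)$ be given by Lemma~\ref{le:lens} with $\delta=\frac12$. We call \emph{the subsystem} the primal-dual dynamics of $-\frac12y^\top Qy$ under the two constraints, with state $w=(y,\lambda)$ and input $u\in\R^2$. It is positively homogeneous in $(w,u)$, and its only primal-dual optimizer is $w=0$. The solutions in Lemma~\ref{le:lens} have $y_1\ge0$, so they solve the subsystem with $\lambda_2=0$ and $u=0$.

\emph{A pulse that resets the subsystem.} Let $\bar y=(2,1)$, and choose $t_1>0$ such that $e^{-Qt}\bar y$ stays in the sector $\{0<y_1<y_0\}$ on $[0,t_1]$. Let $\vartheta:\R\to[0,1]$ rise smoothly from $0$ to $1$, with $\dot\vartheta$ compactly supported in $(0,t_1)$. On $[0,t_1]$, the curve $y=\vartheta e^{-Qt}\bar y$, $\lambda=0$ solves the subsystem with input $a(t)=\dot\vartheta(t)e^{-Qt}\bar y$. By Lemma~\ref{le:basic}(i) and~(iii), solutions with nearby initial state and input have $\lambda(t_1)=0$ and have $y(t_1)$ in a compact subset of the sector. Lemma~\ref{le:lens} then gives $\gamma,\sigma>0$ and $t_2>t_1$ such that
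\begin{equation}\label{eq:reset}
  y_1(t_2)=0,\qquad\lambda(t_2)=0,\qquad y_0(t_2)\ge\sigma
\end{equation}
whenever $\norm{w(0)}\le\gamma$, $\int_0^{t_1}\norm{u-a}\le\gamma$, and $u=0$ on $[t_1,t_2]$.

\emph{A pulse that writes the pattern.} Choose smooth $\phi,\psi\ge0$ that are positive exactly on the translates of $P$ and $N$ by $t_2+1$. Put
\[
  Y=\psi-\dot\phi,\qquad b=\dot Y+q_1Y-\phi ,
\]
and scale $\phi,\psi$ so that $|Y|<\sigma e^{-3q_0}$. Let $M=\int(\norm a+|b|)$. Without input, the subsystem converges uniformly on its unit ball. We can therefore choose $\Theta>t_2+2$ so that, in time $\Theta-t_2-2$, it multiplies norms by at most a number $\beta$ with $e\beta\le\frac12$ and $4e\beta M<\gamma$.

\emph{The objective.} In the smooth case, let $\Phi(s)=s^4/8$ and $\tau(s)=s^{-2}$. In the strongly concave case, let $\Phi(s)=\kappa s^2/2$ and $\tau(s)=-\kappa^{-1}\log|s|$, where $\kappa^{-1}=(r+6)\Theta$. In both cases $-\tau'\Phi'=1$, so $\tau$ advances at unit speed under $\dot s=-\Phi'(s)$. For a smooth function $v$ supported in $[0,t_2+2]$, define $\hat v(0)=0$ and
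\[
  \hat v(s)=\sum_{k\ge k_0}e^{-k}\,v(\tau(s)-k\Theta),\qquad s\ne0 ,
\]
where $k_0\ge1$. The terms have disjoint supports, on which $e^{-k}\le e^{1-\tau(s)/\Theta}$. Hence $\norm{\hat v^{(j)}(s)}\le C_j|s|^{r+6-j}$ for all $j$, with $C_j$ independent of $k_0$. In the smooth case, such bounds hold for every $r$. The function
\begin{align*}
  f(y,s)={}&-\tfrac12y^\top Qy-\Phi(s)\\
  &+\chi(\norm y)\big(y^\top\hat a(s)+y_1\hat b(s)\big)-\int_0^s\hat Y(\zeta)\,\hat b'(\zeta)\,d\zeta
\end{align*}
therefore has the required regularity. The second line has first and second derivatives of size $O(s^4)$, uniformly in $y$ and $k_0$. These derivatives vanish unless $|s|\le s_0$, where $s_0\to0$ as $k_0\to\infty$. For large $k_0$, it follows that $f$ is strongly concave when $\Phi$ is quadratic. When $\Phi$ is quartic, $\nabla^2f$ is negative definite for $s\ne0$ and $f(y,0)=-\frac12y^\top Qy$, so $f$ is strictly concave. In both cases the origin is the only primal-dual optimizer.

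\emph{The solutions.} Let $s(0)\ne0$. Since $\partial_sf=O(|s|)$ on bounded sets, $s(t)$ never vanishes. By Proposition~\ref{pr:cmc}, the solution tends to zero. So eventually $\chi(\norm y)=1$, and
\[
  \tau(s(t))\to\infty,\qquad\tfrac d{dt}\tau(s(t))=1+\tau'(s)\,O(s^4)\to1 .
\]
For large $k$, let $T_k$ be the time at which $\tau=k\Theta$. Until $T_{k+1}$, the curve $e^kw$ solves the subsystem with input $a(\tau-k\Theta)+(0,b(\tau-k\Theta))$. This input has $L^1$ norm at most $2M$. It vanishes during the last $\Theta-t_2-2$ units of time, in which $\tau$ has exactly unit speed. Lemma~\ref{le:basic}(i) shows that $c_k=e^k\norm{w(T_k)}$ satisfies
\[
  c_{k+1}\le e\beta(c_k+2M),\qquad\text{and so}\qquad\limsup_kc_k\le4e\beta M<\gamma .
\]
Moreover, $\tau(s(T_k+t))-k\Theta-t\to0$ uniformly on $[0,t_2+2]$. For large $k$, the hypotheses of~\eqref{eq:reset} thus hold for $e^kw(T_k+\cdot)$.

Let $T_k'\in[T_k+t_2,T_k+t_2+2]$ be the time at which $\tau=k\Theta+t_2+1$. No input acts between $T_k+t_2$ and $T_k'$, so $y_1=0$ and $\lambda=0$ at $T_k'$. On $[T_k',T_k'+1]$, consider the continuation
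\[
  \dot s=-\Phi'(s),\quad\dot y_0=-q_0y_0,\quad y_1=\hat Y(s),\quad\lambda_1=0,\quad\lambda_2=\hat\phi(s).
\]
The equation for $s$ holds because $\partial_sf=-\Phi'+(y_1-\hat Y)\hat b'$ there. The equation for $y_1$ holds by the definition of $b$, and the one for $\lambda_2$ holds as in~\eqref{eq:pattern}. Finally, $g_1<0$ because $e^ky_0\ge\sigma e^{-3q_0}>|Y|$. By uniqueness this curve is the solution, and the second constraint displays $(P,N)$ at $T_k'$. \qed
\end{proof}

\begin{remark}\ttl{Executions for smooth data}
{\rm For the oscillating pattern, the argument of Corollary~\ref{co:hybrid} applies to these programs as well, since $s$ does not vanish in finite time. No execution with $s(0)\ne0$ converges to the optimizer.}\hfill$\bullet$
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have constructed strongly concave $C^2$ programs with linear constraints in which all nonconstant primal-dual solutions merge and display prescribed switching patterns. Their Caratheodory solutions converge by~\cite{CMC}, while for the oscillating pattern no execution from a non-optimal state approaches the optimizer. The convergence theorem of~\cite{CMC} therefore has no counterpart for executions under the same hypotheses. Our second construction shows that this remains so for smooth, strictly concave data, even after discarding a null set of initial conditions. We do not know whether a smooth, strongly concave program with several constraints can make every nonconstant solution chatter. It would also be interesting to decide whether the rank of the multiplier can chatter in semidefinite programs with polynomial data.

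\begin{thebibliography}{99}
\small

\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, H.~Uzawa, Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.

\bibitem{FP} D.~Feijer, F.~Paganini, Stability of primal-dual gradient dynamics and applications to network optimization, Automatica 46 (2010) 1974--1981.

\bibitem{LJSZS} J.~Lygeros, K.~H. Johansson, S.~N. Simi\'c, J.~Zhang, S.~S. Sastry, Dynamical properties of hybrid automata, IEEE Trans. Automat. Control 48 (2003) 2--17.

\bibitem{CMC} A.~Cherukuri, E.~Mallada, J.~Cort\'es, Asymptotic convergence of constrained primal-dual dynamics, Systems Control Lett. 87 (2016) 10--15. arXiv:1510.02150.

\bibitem{Goebel} R.~Goebel, Stability and robustness for saddle-point dynamics through monotone mappings, Systems Control Lett. 108 (2017) 16--22.

\bibitem{HL} T.~Holding, I.~Lestas, Stability and instability in saddle point dynamics, Part II: The subgradient method, arXiv:1707.07351.

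\bibitem{HOBD} A.~Hauswirth, L.~Ortmann, S.~Bolognani, F.~D\"orfler, Limit behavior and the role of augmentation in projected saddle flows for convex optimization, arXiv:2010.09496.

\bibitem{ZJLS} J.~Zhang, K.~H. Johansson, J.~Lygeros, S.~Sastry, Zeno hybrid systems, Internat. J. Robust Nonlinear Control 11 (2001) 435--451.

\bibitem{SP} J.~Shen, J.-S. Pang, Linear complementarity systems: Zeno states, SIAM J. Control Optim. 44 (2005) 1040--1066.

\bibitem{CPS} M.~K. Camlibel, J.-S. Pang, J.~Shen, Conewise linear systems: non-Zenoness and observability, SIAM J. Control Optim. 45 (2006) 1769--1800.

\bibitem{HSW} W.~P.~M.~H. Heemels, J.~M. Schumacher, S.~Weiland, Projected dynamical systems in a complementarity formalism, Oper. Res. Lett. 27 (2000) 83--91.

\bibitem{DILY} M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, J.~Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.

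\bibitem{Ballard} P.~Ballard, The dynamics of discrete mechanical systems with perfect unilateral constraints, Arch. Ration. Mech. Anal. 154 (2000) 199--274.

\end{thebibliography}

\end{document}
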